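\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[sibling=theorem,name=Lemma]{lemma}
\declaretheorem[sibling=theorem,name=Corollary]{corollary}
\declaretheorem[sibling=theorem,name=Proposition]{proposition}
\declaretheorem[style=definition,sibling=theorem,name=Definition]{definition}
\declaretheorem[style=definition,sibling=theorem,name=Example]{example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\ell}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\defect}{defect}

\title{A Sharp Threshold for Hierarchical Orthogonality\\ in Large Language Models}
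\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical orthogonality theorem of Park, Choe, Jiang, and Veitch says that a language model encodes semantic hierarchy by right angles. It requires an exact linear representation of every concept, and an inner product that is assumed to respect semantics. We determine how much of the theorem survives when steering a concept may move each logit by a relative error $\eps$. In dimension $d$, we give an explicit inner product, computed from the unembeddings without concept labels, in which every predicted right angle has absolute cosine at most $10\eps\sqrt d$. The bound does not depend on the vocabulary or the hierarchy, and it extends to internal layers and multi-token outputs. For large $d$ and small $\eps\sqrt d$ it improves to $(2+o(1))\eps\sqrt d$, and we prove that no choice of inner product achieves a smaller constant in the worst case. Once $\eps\sqrt d$ is a large constant, the conclusion can fail completely: there are models with $O(d)$ tokens in which, under every inner product, vectors predicted to be orthogonal are almost antiparallel.
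\end{abstract}

\section{Introduction}

Interpretability research often reads relations between concepts from angles between vectors. The basis for this practice is the \emph{linear representation hypothesis}, under which a large language model (LLM) stores concepts as directions \citep[e.g.,][]{mikolov,elhage,park24}. To trust such a reading, we need to know which angles the hypothesis forces, and in which inner product.

\Citet{park25} give an answer for hierarchies. They attach a vector $\lb_w$ to each attribute $w$. Their main theorem says, for example, that $\lb_{\texttt{animal}}$ is orthogonal to $\lb_{\texttt{mammal}}-\lb_{\texttt{animal}}$ and to $\lb_{\texttt{bird}}-\lb_{\texttt{mammal}}$.

That theorem has three restrictions. First, the representations must be exact: $\lb_{\texttt{animal}}$ has to raise the logits of all animal tokens equally and leave every other logit alone. The authors do not expect this of a trained model, and the theorem is silent under any positive error. Second, the proof treats orthogonality between a concept and its subordinates as a property of the causal inner product, without deriving it for a specific matrix. Third, the theorem concerns only the last layer, and internal layers are left as an open question.

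We allow each logit an error $\eps$, which we call \emph{leakage}, and prove the following in dimension $d$.
\begin{enumerate}
\item Hierarchical orthogonality holds up to a cosine of $10\eps\sqrt d$, for all concepts at once, if we whiten by the smallest centered ellipsoid containing the unembeddings (Theorem~\ref{thm:robust}). At $\eps=0$ this gives all four conclusions of \citet{park25}. The result carries over to polytopes, to class means, and to any layer (Corollaries~\ref{cor:polytope}--\ref{cor:layer}). The usual whitening admits no such bound, even for $d=2$.
\item The best guarantee available from any inner product is $(2+o(1))\eps\sqrt d$ as $d\to\infty$ and $\eps\sqrt d\to0$, and our inner product attains it (Theorem~\ref{thm:optimal}). The competing inner product may depend on the concepts and their representations.
\item When $\eps\sqrt d$ is a large constant, there are models in which all four conclusions fail almost maximally, for every inner product and every choice of magnitudes (Theorem~\ref{thm:collapse}).
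\end{enumerate}
Linear representation therefore forces hierarchical orthogonality precisely when the leakage is small compared with $d^{-1/2}$.

\section{Preliminaries}

\subsection{Language Models}
Let $\V$ be a finite vocabulary. A model assigns an embedding $\lambda(x)\in\R^d$ to each context $x$ and an unembedding $\gamma(y)\in\R^d$ to each token $y$, and predicts $\Pr(y\mid x)\propto\exp(\lambda(x)^\top\gamma(y))$. Translating the unembeddings does not change these probabilities. As in \citet{park25}, one origin is used for all concepts, and we measure $\gamma$ from it. We assume that the $\gamma(y)$ span $\R^d$; otherwise we project onto their span, which only lowers the dimension.

\subsection{Concepts}
We identify an \emph{attribute} $w$ with the nonempty set of tokens that have it, and write $\one_w$ for its indicator. We write $z\prec w$ if $z\subsetneq w$. A \emph{categorical concept} is a collection of pairwise disjoint attributes, called its values. It is \emph{subordinate} to a second concept if all of its values lie inside a single value of the second. An attribute may have several parents, as happens in WordNet.

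\subsection{Inner Products and Exact Representations}
A positive definite matrix $M$ gives the inner product $\langle u,v\rangle_M=u^\top Mv$ on embeddings, and $M^{-1}$ gives the dual inner product on unembeddings. Both become Euclidean in the coordinates
\begin{equation}
\ell(x)=M^{1/2}\lambda(x),\qquad g(y)=M^{-1/2}\gamma(y).
\end{equation}
Up to rotation, these are the coordinate changes considered by \citet{park24,park25}. The vector representation of \citet[Theorem 4 and Definition 5]{park25} is a nonzero vector satisfying
\begin{equation}\label{eq:exact}
\lb_w^\top g(y)/\|\lb_w\|^2=\one_w(y)\qquad\text{for all }y\in\V.
\end{equation}
Their Theorem 8 states that, in the causal inner product, each of the following pairs is orthogonal:
\begin{enumerate}[label=(\alph*)]
\item $\lb_w$ and $\lb_z-\lb_w$, where $z\prec w$;
\item $\lb_w$ and $\lb_{z_1}-\lb_{z_0}$, where $z_0,z_1\prec w$ are disjoint;
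\item $\lb_{w_1}-\lb_{w_0}$ and $\lb_{z_1}-\lb_{z_0}$, where the concept $\{z_0,z_1\}$ is subordinate to the concept $\{w_0,w_1\}$;
\item $\lb_{w_1}-\lb_{w_0}$ and $\lb_{w_2}-\lb_{w_1}$, where $w_2\prec w_1\prec w_0$.
\end{enumerate}

\section{Approximate Representations and Weighted Whitening}

We first relax the hypothesis \eqref{eq:exact} in a way that involves no inner product. We then choose the inner product.

\paragraph{Leakage}
The left side of \eqref{eq:exact} is the change in the logit of $y$ caused by adding a fixed vector to the embedding. We let this change be inexact.

\begin{definition}\label{def:leak}
Let $0\le\eps<1/2$. A vector $u_w\in\R^d$ is a \emph{steering vector with leakage $\eps$} for $w$ if
\begin{equation}\label{eq:leak}
|u_w^\top\gamma(y)-\one_w(y)|\le\eps\qquad\text{for all }y\in\V.
\end{equation}
Given $M$, the associated \emph{vector representation} is $\lb_w=M^{1/2}u_w/\|u_w\|_M^2$.
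\end{definition}

We have $\lb_w^\top g(y)/\|\lb_w\|^2=u_w^\top\gamma(y)$ for every $M$. So \eqref{eq:leak} says that \eqref{eq:exact} holds up to $\eps$, and $\eps=0$ is the original setting. The errors may be correlated in any way across tokens and attributes. Since $\eps<1/2$, the vectors $\lb_w$ are nonzero and distinct.

\paragraph{Hierarchical Pairs}
The four statements above are instances of one pattern.

\begin{definition}\label{def:pair}
Let $z_0\ne z_1$ be attributes, possibly overlapping. A \emph{hierarchical pair} consists of $\lb_{z_1}-\lb_{z_0}$ together with either $\lb_w$ or $\lb_w-\lb_{w'}$, where $w\neq w'$ and each of $\one_w,\one_{w'}$ is constant on $z_0\cup z_1$.
\end{definition}

For (a), take $(z_0,z_1)=(w,z)$. For (d), take $(z_0,z_1)=(w_1,w_2)$. Given a family of attributes with steering vectors, we write $\defect(M)$ for the largest absolute cosine over all instances of (a)--(d) in the family.

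\paragraph{Weighted Whitening}
A \emph{weighting} is a probability distribution $\mu$ on $\V$ for which $M_\mu=\E_\mu[\gamma\gamma^\top]$ is invertible. Its \emph{leverage} is
\begin{equation}
L(\mu)=\max_{y\in\V}\gamma(y)^\top M_\mu^{-1}\gamma(y).
\end{equation}
The $\mu$-average of the quantity being maximized is $d$, so $L(\mu)\ge d$. The experiments of \citet{park25} use uniform weights, with the origin at the vocabulary mean. The leverage of uniform weights can be of order $|\V|$. A classical result supplies the best weights.

\begin{lemma}[\citealp{john,kw}]\label{lem:kw}
All weightings that maximize $\det M_\mu$ give the same matrix $M_\star$, and they have $L(\mu)=d$.
\end{lemma}

We call $M=M_\star$ the \emph{L\"owner whitening}, because $\{v:v^\top M_\star^{-1}v\le d\}$ is the centered ellipsoid of least volume containing the unembeddings. It is found by convex optimization \citep{todd}, without concept labels. Appendix~\ref{app:causal} shows that it also has the defining property of a causal inner product for exactly represented counterfactual concepts.

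\section{Geometry of Approximately Represented Concepts}

\subsection{Robust Hierarchical Orthogonality}

Whitening identifies each vector with its effect on the logits, viewed as a function in $L^2(\mu)$. Errors on many irrelevant tokens can then outweigh the intended effect on a few relevant ones. Low leverage prevents this, because a vector that moves even one logit by $1$ must have norm at least $L(\mu)^{-1/2}$. This protects rare attributes. It also protects the difference between a parent and a child that share almost all of their tokens.

\begin{restatable}[Robust Hierarchical Orthogonality]{theorem}{Robust}\label{thm:robust}
Consider any family of attributes, with any steering vectors of leakage $\eps$. Let $\mu$ be a weighting, take $M=M_\mu$, and put $s=\eps\sqrt{L(\mu)}$. Then
\begin{enumerate}[label=(\roman*)]
\item every hierarchical pair has absolute cosine at most $10s$; and
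\item $\defect(M_\mu)\le 2s+C(s^2+\eps)$, where $C$ is an absolute constant.
\end{enumerate}
In particular, under the L\"owner whitening both bounds hold with $s=\eps\sqrt d$.
\end{restatable}

Proofs are collected in Appendix~\ref{app:proofs}. At $\eps=0$, the theorem gives (a)--(d) exactly, for every weighting. For $\eps>0$ the choice of weights matters.

\begin{example}[Uniform Whitening Is Unstable]\label{ex:uniform}
In $\R^2$, take two tokens with unembeddings $e_1,e_2$, and $N$ further tokens split evenly between $\pm\frac\eps2(e_1+e_2)$. Let $z=\{1\}$ and $w=\{1,2\}$. Then $u_z=e_1$ and $u_w=e_1+e_2$ have leakage $\eps$. Uniform weights give $M\propto I+\beta(e_1+e_2)(e_1+e_2)^\top$ with $\beta=N\eps^2/4$. By identity \eqref{eq:cosa}, the cosine in (a) is $\beta/(1+\beta)$. For every fixed $\eps>0$, this tends to $1$ as $N$ grows. Using the covariance matrix only subtracts $1/(N+2)$ from $\beta$. Under the L\"owner whitening, the absolute cosine is at most $10\sqrt2\,\eps$ for all $N$.
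\end{example}

\subsection{Polytopes, Class Means, and Internal Layers}

\Citet{park25} represent a categorical concept by the convex hull of the vectors of its values. The bound extends from the edges of these polytopes to all directions in them.

\begin{restatable}[Polytopes]{corollary}{Polytopes}\label{cor:polytope}
In the setting of Theorem~\ref{thm:robust}, let $\{z_1,\dots,z_n\}$ be subordinate to $\{w_1,\dots,w_k\}$. If $v=\sum_i\alpha_i\lb_{w_i}$ and $v'=\sum_j\beta_j\lb_{z_j}$ are nonzero and $\sum_j\beta_j=0$, then $|\cos(v,v')|\le2s(\sqrt k+\sqrt n)$.
\end{restatable}

We may know that steering vectors exist without knowing what they are. In that case weighted class means can stand in for them, and their error is of second order.

\begin{restatable}[Class Means]{corollary}{Means}\label{cor:means}
In the setting of Theorem~\ref{thm:robust}, suppose $s\le1/10$. Then every attribute has positive weight. If each $\lb_w$ is replaced by $m_w=\E_\mu[g(y)\mid y\in w]$, every hierarchical pair consists of nonzero vectors with absolute cosine at most $34s^2$.
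\end{restatable}

The bound for the L\"owner whitening does not involve $|\V|$. So we may take $\V$ to be any finite set of outputs, such as all continuations of a given length. Fix a layer of width $d$, a finite set $\mathcal X$ of contexts, and a reference output $y_0$ that has none of the attributes. Let $\Pr(y\mid x,v)>0$ be the probability of output $y$ when $v\in\R^d$ is added at that layer, and assume it is differentiable at $v=0$. Define
\begin{equation}\label{eq:layer}
\gamma_x(y)=\nabla_v\log\frac{\Pr(y\mid x,v)}{\Pr(y_0\mid x,v)}\bigg|_{v=0},\qquad \gamma(y)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\gamma_x(y).
\end{equation}

\begin{restatable}[Internal Layers]{corollary}{Layers}\label{cor:layer}
Let $0\le\eps<1/2$. Suppose each attribute $w$ has a direction $v_w$ and gains $a_w(x)>0$ such that
\[
|v_w^\top\gamma_x(y)-a_w(x)\one_w(y)|\le\eps\,a_w(x)\qquad\text{for all }x\in\mathcal X,\ y\in\V.
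\]
Let $u_w$ be $v_w$ divided by its average gain. Under the L\"owner whitening of the vectors $\gamma(y)$ in \eqref{eq:layer}, the conclusions of Theorem~\ref{thm:robust} hold with $s=\eps\sqrt d$.
\end{restatable}

The later layers may be nonlinear, and the strength of steering may vary with both the context and the attribute. A single inner product still serves all of them.

\section{Limits of Hierarchical Orthogonality}

\subsection{The Optimal Rate}

One might hope to do better with an inner product that is not a whitening, or that is fitted to the concepts. To account for all such choices, define
\begin{equation}
\Delta(d,\eps)=\sup\ \inf_{M}\ \defect(M).
\end{equation}
The supremum is over models in $\R^d$ and families of attributes with steering vectors of leakage $\eps$. The infimum is over all positive definite matrices, so $M$ is chosen last.

\begin{restatable}[Optimality of L\"owner Whitening]{theorem}{Optimal}\label{thm:optimal}
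Let $d\ge110$, $0\le\eps<1/2$, and $s=\eps\sqrt d$. For an absolute constant $C$,
\[
\frac{s}{5(1+s)}\le\Delta(d,\eps)\le\min\{1,10s\}\qquad\text{and}\qquad|\Delta(d,\eps)-2s|\le C(s^2+\eps).
\]
\end{restatable}

So $\Delta(d,\eps)$ has order $\min\{1,\eps\sqrt d\}$ throughout. It is asymptotic to $2\eps\sqrt d$ when $d\to\infty$ and $\eps\sqrt d\to0$. In this limit, access to the concept labels gives no worst-case advantage over the L\"owner whitening.

\subsection{Failure Above the Threshold}

The lower bound just stated uses attributes with many parents, and the magnitudes of Definition~\ref{def:leak}. The threshold $d^{-1/2}$ depends on neither.

\begin{restatable}[Failure in Every Inner Product]{theorem}{Collapse}\label{thm:collapse}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds for all sufficiently large $d$. There is a model in $\R^d$ with at most $C_\eta d$ tokens, and a family of attributes forming disjoint five-node trees, with steering vectors of leakage $C_\eta/\sqrt d$. For every positive definite $M$, at least a $1-\eta$ fraction of the trees contain an instance of each of (a)--(d) with cosine at most $-(1-\eta)$.

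This remains true if the vectors $\lb_w$ are rescaled by arbitrary positive factors. It also remains true if they are replaced by the class means $\E_\nu[g(y)\mid y\in w]$, for any distribution $\nu$ of full support.
\end{restatable}

The threshold is also the scale at which superposition becomes possible. For small $s=\eps\sqrt d$, the proof of Theorem~\ref{thm:robust} gives every attribute L\"owner weight at least $(1-O(s))/d$. At most $(1+O(s))d$ disjoint attributes can then be represented. The model in Theorem~\ref{thm:collapse} exceeds this count by only a constant factor.

\section{Discussion and Related Work}

We asked how accurate linear representations must be in order to force hierarchical orthogonality. The worst-case error is of order $\min\{1,\eps\sqrt d\}$, and a label-free whitening achieves the optimal leading constant.

\paragraph{Related Work}
The closest work is \citet{park25}, from which we take the vector representation and statements (a)--(d). It builds on the causal inner product of \citet{park24}. Its appendix also observes that means of nested sets of Gaussian vectors are hierarchically orthogonal, and \citet{golechha} report similar geometry for random concepts. \Citet{nava} derive a hierarchical spectral structure from word co-occurrence, and find numerically that it yields approximate parent--child orthogonality. \Citet{nguyen} impose orthogonality as a condition and derive a dimension requirement from it. \Citet{gangloff} finds that orthogonality fails for vectors of mathematical concepts estimated from internal activations. We know of no earlier bound on these angles from leakage alone, and no earlier obstruction that applies to all inner products.

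\Citet{garg} use a uniform error criterion like \eqref{eq:leak} to count how many features a layer can store. They also give examples with highly correlated feature directions in a fixed inner product. Theorem~\ref{thm:collapse} gives correlation that no change of inner product removes. \Citet{park26} study steering with the context-dependent Fisher metric, and \citet{wang} pull that metric back to internal layers. Averaging derivatives over contexts, as in \eqref{eq:layer}, is also the idea behind the Jacobian lens of Gurnee et al., as described by \citet{gangloff}.

Several of our tools are borrowed. Using optimal design to control a uniform approximation error, at a cost of $\sqrt d$, is familiar from misspecified linear bandits \citep{lattimore}. The exact case rests on the orthogonality of Haar-type contrasts, which also appear in \citet{saxe} and \citet{nava}. We handle inversion by the Clifford-algebra formalism described by \citet{ahlfors}. The proof of Theorem~\ref{thm:collapse} uses sign vectors from dual BCH codes \citep{abi} and a small-ball argument in the manner of \citet{km}.

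\paragraph{Implications and Future Work}
This paper contains no experiments, and we do not claim that current LLMs lie below the threshold. At $d=2048$, the leading term $2\eps\sqrt d$ reaches $1$ near $\eps=0.011$. Orthogonality observed at much larger leakage cannot be deduced from linear representability alone, so it is evidence of further structure. One candidate is agreement between steering vectors and class means. If $\lb_z$ lies in the convex hull of $\{g(y):y\in z\}$ and $z\prec w$, then averaging \eqref{eq:leak} gives $|\lb_w^\top(\lb_z-\lb_w)|\le\eps\|\lb_w\|^2$, with no factor of $d$. It would be useful to know when training produces this agreement.

Two quantitative questions remain open. We have not determined the optimal rate below the threshold when the attributes must form a tree. We also do not know whether the rate $\eps^2d$ for class means is optimal, although Theorem~\ref{thm:collapse} shows that its threshold is.

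\appendix

\section{Proofs}\label{app:proofs}

We use three elementary facts. Angles between nonzero vectors satisfy the triangle inequality. If $\|v-v'\|\le t\|v\|$ with $v\ne0$ and $t<1$, then $v'\neq0$ and $\angle(v,v')\le\arcsin t$. Finally, $\arcsin t+\arcsin t'\le\arcsin(t+t')$ for $t,t'\ge0$ with $t+t'\le1$, by convexity. Constants in $O(\cdot)$ are absolute unless indicated.

\subsection{A Lemma on Inversion}

Vector representations come from steering vectors through the inversion $\iota v=v/\|v\|^2$. We need to control the direction of $\iota u-\iota v$ even when $u$ and $v$ are close, or have very different lengths.

\begin{lemma}\label{lem:inversion}
For distinct nonzero vectors $u,v$ in a real inner product space,
\begin{align}
\|\iota u-\iota v\|&=\frac{\|u-v\|}{\|u\|\,\|v\|},\label{eq:dist}\\
\cos(\iota v,\ \iota u-\iota v)&=\cos(u,\ v-u).\label{eq:cosa}
\end{align}
If $u',v'$ are also distinct and nonzero, then
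\begin{equation}\label{eq:angle}
\angle(\iota u-\iota v,\ \iota u'-\iota v')\le\angle(u,u')+\angle(v,v')+\angle(u-v,\ u'-v').
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives \eqref{eq:dist}. Next, $\langle\iota v,\iota u-\iota v\rangle=\langle u,v-u\rangle/(\|u\|^2\|v\|^2)$. Dividing by $\|\iota v\|\,\|\iota u-\iota v\|$ gives \eqref{eq:cosa}.

For \eqref{eq:angle}, we may assume that the four vectors lie in $\R^4$. Take Hermitian $4\times4$ matrices $\Gamma_1,\dots,\Gamma_4$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$ (the Euclidean Dirac matrices), and set $X(v)=\sum_iv_i\Gamma_i$. Give matrices the real inner product $\frac14\operatorname{Re}\tr(A^*B)$. Since $X(v)^2=\|v\|^2I$, the map $X$ is a linear isometry, it sends unit vectors to unitary matrices, and $X(\iota v)=X(v)^{-1}$. Hence
\[
X(\iota u-\iota v)=X(u)^{-1}X(v-u)X(v)^{-1}.
\]
After normalizing, $X$ sends the unit vector along $\iota u-\iota v$ to the product of unitaries
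\[
X\Big(\frac u{\|u\|}\Big)\,X\Big(\frac{v-u}{\|v-u\|}\Big)\,X\Big(\frac v{\|v\|}\Big).
\]
Replace the three factors by their primed versions, one at a time. Multiplication by a unitary on either side preserves angles, so each replacement moves the product by the angle between the two vectors involved. The triangle inequality gives \eqref{eq:angle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\Robust*

\begin{proof}
Since $\E_\mu[gg^\top]=I$, the map $v\mapsto v^\top g(\cdot)$ is an isometry from $\R^d$ onto a subspace $\mathcal S$ of $L^2(\mu)$. We compute norms and angles in $L^2(\mu)$. Put $f_w=u_w^\top\gamma(\cdot)$, $p_w=\mu(w)$, and $L=L(\mu)$. Under the isometry, $\lb_w$ becomes $\iota f_w$.

By Cauchy--Schwarz, $|v^\top g(y)|\le\sqrt L\,\|v\|$ for every token $y$, including tokens of weight zero. Apply this at a token of $w$, and at a token where $\one_w\ne\one_z$. By \eqref{eq:leak}, for all attributes $w\ne z$,
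\begin{equation}\label{eq:large}
\|f_w\|\ge\frac{1-2\eps}{\sqrt L},\qquad\|f_w-f_z\|\ge\frac{1-2\eps}{\sqrt L}.
\end{equation}
We also have $\|f_w-\one_w\|\le\eps$. With $\tau=s/(1-2\eps)$, it follows that
\begin{equation}\label{eq:relative}
\|f_w-\one_w\|\le\tau\|f_w\|,\qquad\|(f_w-f_z)-(\one_w-\one_z)\|\le2\tau\|f_w-f_z\|.
\end{equation}
Both claims are trivial for $s>1/10$, provided $C\ge100$. So assume $s\le1/10$. Since $\eps\le s$, we have $\tau\le5s/4\le1/8$. By \eqref{eq:relative}, the indicators are nonzero and distinct in $L^2(\mu)$. Define $\phi_w=\iota\one_w=\one_w/p_w$.

\medskip\noindent\emph{Part (i).}
By \eqref{eq:relative} and \eqref{eq:angle}, $\angle(\iota f_w,\phi_w)\le\arcsin\tau$ and
\begin{equation}\label{eq:theta}
\angle(\iota f_w-\iota f_z,\ \phi_w-\phi_z)\le2\arcsin\tau+\arcsin2\tau\le\theta:=\arcsin5s\le\pi/6.
\end{equation}
Given a hierarchical pair, let $\psi$ be $\phi_w$ or $\phi_w-\phi_{w'}$ as appropriate, and let $\psi'=\phi_{z_1}-\phi_{z_0}$. The function $\psi'$ has mean zero and vanishes outside $z_0\cup z_1$, and $\psi$ is constant on that set. Thus $\psi\perp\psi'$. The two members of the pair are within angle $\theta$ of $\psi$ and $\psi'$. Their absolute cosine is therefore at most $\sin2\theta\le10s$.

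\medskip\noindent\emph{Part (ii).}
Let $D=L/((1-2\tau)(1-2\eps))^2=(1+O(s))L$. By \eqref{eq:large} and \eqref{eq:relative}, we have $p_w\ge1/D$ for every $w$, and $p_w-p_z\ge1/D$ whenever $z\prec w$. By \eqref{eq:relative} and \eqref{eq:dist}, the norms of $f_w$, $f_w-f_z$, $\iota f_w$, and $\iota f_w-\iota f_z$ change by a factor $1+O(s)$ when each $f$ is replaced by its indicator.

Suppose $S,T$ are disjoint sets, and $|F-\one_S|\le i\eps$ and $|G-\one_T|\le j\eps$ pointwise. Expanding the product gives
\begin{equation}\label{eq:disjoint}
|\langle F,G\rangle|\le\eps\big(j\mu(S)+i\mu(T)\big)+ij\eps^2.
\end{equation}

\emph{Statement (a).} Put $a=p_z$ and $b=p_w-p_z$, which lie in $[1/D,1]$. By \eqref{eq:cosa}, the cosine equals $\cos(f_z,f_w-f_z)$. By \eqref{eq:disjoint}, its absolute value is at most $1+O(s)$ times
\[
\frac{\eps(2a+b)+2\eps^2}{\sqrt{ab}}\le\eps(2\sqrt D+2)+2\eps^2D=2s+O(s^2+\eps).
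\]

\emph{Statements (b) and (c).} Let $\chi=1$ if $z\prec w$, and $\chi=0$ if $z\cap w=\emptyset$. In both cases \eqref{eq:disjoint} gives
\begin{equation}\label{eq:entry}
\big|\langle\iota f_w,\iota f_z\rangle-\chi\|\iota f_w\|^2\big|
=\frac{|\langle f_z,f_w-\chi f_z\rangle|}{\|f_w\|^2\|f_z\|^2}
\le(1+O(s))\Big(\frac\eps{p_w}+\frac\eps{p_z}+\frac{2\eps^2}{p_wp_z}\Big).
\end{equation}
For each $w$ in (b) or (c), the value of $\chi$ is the same for $z_0$ and $z_1$. So the terms $\chi\|\iota f_w\|^2$ cancel in the inner product of the pair. Put $A=\|\psi\|^2$ and $B=\|\psi'\|^2=1/p_{z_0}+1/p_{z_1}\in[4,2D]$. In (b), $A=1/p_w\in[1,B]$. In (c), $A=1/p_{w_0}+1/p_{w_1}\in[4,2D]$. Summing \eqref{eq:entry} bounds the absolute cosines by $1+O(s)$ times
\[
\frac{\eps(2A+B)+2\eps^2AB}{\sqrt{AB}}\qquad\text{and}\qquad\frac{2\eps(A+B)+2\eps^2AB}{\sqrt{AB}},
\]
respectively. Each is at most $\eps(\sqrt{2D}+2)+4\eps^2D=\sqrt2\,s+O(s^2+\eps)$.

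\emph{Statement (d).} Put $F=f_{w_2}$, $G=f_{w_1}-f_{w_2}$, and $H=f_{w_0}-f_{w_1}$. These are pointwise within $2\eps$ of the indicators of three disjoint sets, with weights $a,b,c\ge1/D$. Let $p=a+b+c\le1$. The law of cosines and \eqref{eq:dist} show that the cosine in (d) equals
\begin{align}
&\frac{\|G+H\|^2\|F+G\|^2-\|F\|^2\|H\|^2-\|G\|^2\|F+G+H\|^2}{2\|F\|\,\|G\|\,\|H\|\,\|F+G+H\|}\notag\\
&\qquad=\frac{\|F\|^2\langle G,H\rangle+\|H\|^2\langle F,G\rangle-\|G\|^2\langle F,H\rangle+2\langle F,G\rangle\langle G,H\rangle}{\|F\|\,\|G\|\,\|H\|\,\|F+G+H\|}.\label{eq:cosd}
\end{align}
The last term contributes $2\cos(F,G)\cos(G,H)\|G\|/\|F+G+H\|$. This is $O(s^2)$, because each cosine is $O(s)$ by \eqref{eq:relative}, and $b\le p$. By \eqref{eq:disjoint} with $i=j=2$, the other three terms contribute, in absolute value, at most $1+O(s)$ times
\[
4\eps\,\frac{ab+bc+ca}{\sqrt{abcp}}+4\eps^2\sqrt{\frac p{abc}}.
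\]
The second summand is $O(s^2)$, since $p/(abc)=1/(ab)+1/(bc)+1/(ca)\le3D^2$. The first is symmetric in $a,b,c$, so suppose $c$ is the smallest. Then $ab/c\le Dp^2/4$ and $bc/a+ca/b\le p$. Hence
\[
\frac{(ab+bc+ca)^2}{abcp}=2+\frac1p\Big(\frac{ab}c+\frac{bc}a+\frac{ca}b\Big)\le\frac D4+3.
\]
The first summand is thus at most $2\eps\sqrt{D+12}=2s+O(s^2+\eps)$.
\end{proof}

\subsection{Proofs of the Corollaries}
We keep the notation of the preceding proof.

\Polytopes*
\begin{proof}
We may assume $2s(\sqrt k+\sqrt n)<1$. Then $\eps\le s<1/4$, so $\tau\le2s<1$ and each $\phi_w$ is defined. By \eqref{eq:dist} and \eqref{eq:relative}, $\|\iota f_w-\phi_w\|\le\tau\|\phi_w\|$. Put $\psi=\sum_i\alpha_i\phi_{w_i}$ and $\psi'=\sum_j\beta_j\phi_{z_j}$. The $\phi_{w_i}$ have disjoint supports, so
\[
\|v-\psi\|\le\tau\sum_i|\alpha_i|\,\|\phi_{w_i}\|\le\tau\sqrt k\,\|\psi\|.
\]
Likewise $\|v'-\psi'\|\le\tau\sqrt n\,\|\psi'\|$. Since $\psi'$ has mean zero and $\psi$ is constant on its support, $\psi\perp\psi'$. Therefore $\angle(v,v')$ differs from $\pi/2$ by at most $\arcsin(\tau\sqrt k+\tau\sqrt n)$.
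\end{proof}

\Means*
\begin{proof}
We showed above that $p_w>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The coordinates of $g$ are an orthonormal basis of $\mathcal S$, so $m_w^\top g=\Pi\phi_w$. The pair in question is thus $(\Pi\psi,\Pi\psi')$. By \eqref{eq:theta}, each of $\psi,\psi'$ is within angle $\theta$ of $\mathcal S$, so both projections are nonzero. From $\psi\perp\psi'$ we get
\[
|\langle\Pi\psi,\Pi\psi'\rangle|=|\langle\psi-\Pi\psi,\ \psi'-\Pi\psi'\rangle|\le\tan^2\theta\,\|\Pi\psi\|\,\|\Pi\psi'\|.
\]
Finally, $\tan^2\theta\le25s^2/(3/4)\le34s^2$.
\end{proof}

\Layers*
\begin{proof}
Average the hypothesis over $x$ and divide by the average gain. This gives \eqref{eq:leak} for $u_w$ and the vectors $\gamma(y)$ of \eqref{eq:layer}, whose span has dimension at most $d$. The proof of Theorem~\ref{thm:robust} uses no other property of the model.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
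\Optimal*

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:robust} and Lemma~\ref{lem:kw}.

For the lower bounds, take tokens $[d]=\{1,\dots,d\}$ with $\gamma(i)=e_i$, and one more token at the origin. Let $e=\sum_ie_i$. Make every nonempty $w\subseteq[d]$ an attribute, with steering vector
\[
u_w=\sum_{i\in w}e_i+\sigma_w\eps\,e,\qquad
\sigma_w=\begin{cases}+1&|w|\in\{d-1,d-3\},\\-1&|w|=d-2,\\0&\text{otherwise.}\end{cases}
\]
These have leakage $\eps$. Fix any $M$ and let $\delta=\defect(M)$. In this proof, norms and inner products are those of $M$. Scaling $M$ does not affect cosines, so assume $\|e\|=1$. By \eqref{eq:cosa},
\begin{equation}\label{eq:hyp}
|\langle u_z,u_w-u_z\rangle|\le\delta\,\|u_z\|\,\|u_w-u_z\|\qquad\text{whenever }z\prec w.
\end{equation}
Both lower bounds are trivial if $\delta>1/2$ and $C\ge2$, so assume $\delta\le1/2$. Put $\kappa=(1+\delta)/(1-\delta)\le3$.

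\emph{Step 1: some coordinate vectors are short.} Let $z$ have size $\lfloor d/2\rfloor$, so that $\sigma_z=0$. Put $Q=\|u_z\|^2+\|e-u_z\|^2$. With $w=[d]$, \eqref{eq:hyp} gives $2|\langle u_z,e-u_z\rangle|\le\delta Q$. Thus $1=\|e\|^2\ge(1-\delta)Q$, and the sign vector $\zeta=u_z-(e-u_z)$ satisfies $\|\zeta\|^2\le(1+\delta)Q\le\kappa$.

Now choose $z$ uniformly among sets of that size. By symmetry, $\E[\zeta\zeta^\top]=(1+\rho)I-\rho\,ee^\top$ for some $\rho$. Since $(\sum_i\zeta_i)^2\le1$, we have $\rho>0$. Hence $(1+\rho)\tr M-\rho\le\kappa$, which gives $\tr M\le\kappa$. The indices $i,j,k$ of the three smallest diagonal entries of $M$ therefore satisfy
\[
\|e_i\|,\ \|e_j\|,\ \|e_k\|\le h:=\sqrt{\kappa/(d-2)}.
\]
Applying \eqref{eq:hyp} to $\{i\}\prec\{i,k\}$ gives $|\langle e_i,e_k\rangle|\le\delta h^2$.

\emph{Step 2: two constraints conflict.} Consider the nested pairs
\[
z=[d]\setminus\{i,j\}\prec w=[d]\setminus\{j\},\qquad z'=[d]\setminus\{i,j,k\}\prec w'=[d]\setminus\{j,k\}.
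\]
Their steering vectors satisfy
\begin{align*}
u_z&=(1-\eps)e-e_i-e_j,& u_w-u_z&=e_i+2\eps e,\\
u_{z'}&=(1+\eps)e-e_i-e_j-e_k,& u_{w'}-u_{z'}&=e_i-2\eps e.
\end{align*}
Subtracting the two inner products in \eqref{eq:hyp}, we find
\begin{align*}
\langle u_z,e_i+2\eps e\rangle-\langle u_{z'},e_i-2\eps e\rangle
&=\langle e_k-2\eps e,\ e_i\rangle+2\eps\langle2e-2e_i-2e_j-e_k,\ e\rangle\\
&\ge4\eps-12\eps h-\delta h^2.
\end{align*}
By \eqref{eq:hyp}, the left side is at most $2\delta(1+\eps+3h)(h+2\eps)$. Therefore
\begin{equation}\label{eq:lower}
\delta\ge\frac{4\eps(1-3h)}{2(1+\eps+3h)(h+2\eps)+h^2}.
\end{equation}

\emph{Step 3: the two bounds.} Since $d\ge110$ and $\kappa\le3$, we have $h\le1/6$ and $h\le2/\sqrt d$. The numerator in \eqref{eq:lower} is at least $2\eps$. The denominator is at most $5(h+2\eps)\le10(1+s)/\sqrt d$. So $\delta\ge s/(5(1+s))$.

It remains to show $\delta\ge2s-C(s^2+\eps)$. This is trivial if $s>1$ or $\delta>2s$. Otherwise $\kappa\le1+8s$, so $h\le(1+O(s+1/d))/\sqrt d$. The denominator in \eqref{eq:lower} is then at most $2d^{-1/2}(1+O(s+d^{-1/2}))$. Hence $\delta\ge2s(1-O(s+d^{-1/2}))=2s-O(s^2+\eps)$.
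\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

We use two published results.
\begin{itemize}
\item \emph{Weil's bound} \citep[Theorem 5.38]{ln}. If $\chi$ is a nontrivial additive character of the field $\mathbb F_n$, and $P$ is a polynomial whose degree $m\ge1$ is coprime to $n$, then $|\sum_{t\in\mathbb F_n}\chi(P(t))|\le(m-1)\sqrt n$.
\item \emph{The VC law of large numbers} \citep[Theorem 8.3.23]{vershynin}, applied to half-spaces. For $N$ i.i.d.\ points in $\R^n$, the largest difference between the empirical frequency and the probability of a half-space has expectation $O(\sqrt{n/N})$.
\end{itemize}

\Collapse*

\begin{proof}
We add to each tree a nuisance vector that barely affects the logits. We then show that, in any inner product, the nuisance vector dominates the geometry of most trees.

\emph{Step 1: a pool of almost orthogonal vectors.} Let $n$ be the power of two in $(d/2,d]$. View $\R^n$ as a subspace of $\R^d$, with coordinates indexed by $\mathbb F_n$. Fix a nontrivial additive character $\chi:\mathbb F_n\to\{\pm1\}$. The pool consists of the $n^3$ unit vectors
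\[
n^{-1/2}\big(\chi(a_1t+a_3t^3+a_5t^5)\big)_{t\in\mathbb F_n},\qquad a_1,a_3,a_5\in\mathbb F_n.
\]
By Weil's bound, the dot product of two different pool vectors is at most $4/\sqrt n$ in absolute value. Fixing $(a_3,a_5)$ partitions the pool into $n^2$ orthonormal bases.

Let $c$ be uniform on the pool, and let $v\in\R^n$ have $v^\top v=n$. Then $\E(v^\top c)^2=1$. The moment $\E[c_{t_1}c_{t_2}c_{t_3}c_{t_4}]$ vanishes unless $\sum_it_i=\sum_it_i^3=0$. In characteristic two, these equations give $(t_1+t_2)(t_1+t_3)(t_2+t_3)=0$, so the four indices are equal in pairs. Thus $\E(v^\top c)^4\le3$, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Pr(|v^\top c|\ge1/2)\ge3/16.
\end{equation}

\emph{Step 2: the nuisance vectors.} Choose $k$ with $(13/16)^k\le\eta/32$, and put $K=768/\eta^2$. Let
\[
\xi=K\sum_{i=1}^kU_ic_i,
\]
where the $c_i$ are uniform on the pool, the $U_i$ are uniform on $[-1,1]$, and all are independent. Fix $v$ as above. By \eqref{eq:pz}, some $i$ has $|v^\top c_i|\ge1/2$, except with probability $\eta/32$. Conditioning on everything but that $U_i$ gives
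\begin{equation}\label{eq:smallball}
\Pr(|v^\top\xi|<12/\eta)\le\frac\eta{32}+\frac{24}{K\eta}=\frac\eta{16}.
\end{equation}

There will be $N=Jn$ trees, where $J$ is a large integer depending only on $\eta$. Take $3J$ of the orthonormal bases, and distribute their vectors so that each tree receives three, called $b_1,b_2,b_3$. Each tree also receives two independent copies $\xi,\xi'$ of the random vector above, independently of the other trees.

By the VC law and Markov's inequality, we can choose $J$ so that the following has probability at least $1/2$: for both the sample of $\xi$'s and the sample of $\xi'$'s, every half-space has frequency within $\eta/32$ of its probability. A slab is the difference of two nested half-spaces. On this event, \eqref{eq:smallball} therefore gives, simultaneously for all $v$ with $v^\top v=n$,
\begin{equation}\label{eq:empirical}
\text{at most an $\eta/8$ fraction of the trees have }|v^\top\xi|<12/\eta,
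\end{equation}
and likewise for $\xi'$. We use $(3+2k)Jn$ vectors from a pool of size $n^3$, so the probability of any repetition is $O_\eta(1/n)$. For large $d$, we can thus fix an outcome that satisfies \eqref{eq:empirical} for both samples and has no repetition.

\emph{Step 3: the model.} Each tree has three tokens, with
\[
\gamma(y_1)=b_1+\xi',\qquad\gamma(y_2)=b_2+2\xi',\qquad\gamma(y_3)=b_3.
\]
Its root is $r=\{y_1,y_2,y_3\}$. The children of $r$ are $w=\{y_1,y_2\}$ and $w'=\{y_3\}$, and the children of $w$ are $z=\{y_1\}$ and $z'=\{y_2\}$. The steering vectors are
\[
u_r=b_1+b_2+b_3+\xi,\quad u_w=b_1+b_2-\xi,\quad u_{w'}=b_3+\xi,\quad u_z=b_1+\xi,\quad u_{z'}=b_2-\xi.
\]
Each steering vector combines pool vectors with coefficients of total absolute value at most $3+Kk$. For an unembedding, this total is at most $1+2Kk$. The two share a pool vector exactly when the token has the attribute. In that case they share only one, with coefficient $1$ in both. So the leakage is at most
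\[
(3+Kk)(1+2Kk)\cdot4/\sqrt n\le C_\eta/\sqrt d.
\]
To make the unembeddings span $\R^d$, add $d$ tokens with no attributes, placed along the coordinate axes and close enough to the origin to preserve this bound. There are at most $(3J+1)d$ tokens.

\emph{Step 4: the nuisance vectors dominate.} Let $Q$ be any positive definite form on $\R^n$, scaled so that $\tr Q=n$. The $b$'s form $3J$ orthonormal bases, so the average of $\sum_j\|b_j\|_Q^2$ over the trees is $3$. By Markov's inequality, this sum is at most $12/\eta$ in all but an $\eta/4$ fraction of the trees. In those trees, $\sum_j\|b_j\|_Q\le6/\sqrt\eta$.

By the spectral theorem, $Q=\E[vv^\top]$ for a random vector $v$ with $v^\top v=n$. If a tree has $\|\xi\|_Q^2<72/\eta^2$, then Markov's inequality gives $|v^\top\xi|<12/\eta$ with probability at least $1/2$ over $v$. Averaging \eqref{eq:empirical} over $v$ shows that such trees form at most an $\eta/4$ fraction. So all but an $\eta/2$ fraction of the trees satisfy
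\begin{equation}\label{eq:dominate}
\|b_1\|_Q+\|b_2\|_Q+\|b_3\|_Q\le\sqrt{\eta/2}\,\|\xi\|_Q.
\end{equation}
The same holds for $\xi'$.

Given $M$, apply this to $\xi$ with the restriction of $M$ to $\R^n$, and to $\xi'$ with the restriction of $M^{-1}$. At least a $1-\eta$ fraction of the trees satisfy both inequalities. Fix such a tree and put $\alpha=\arcsin\sqrt{\eta/2}<\pi/4$.

\emph{Step 5: the angles.} Let $\mathcal K$ be the set of nonzero vectors within angle $\alpha$ of $M^{1/2}\xi$. It is closed under addition and positive scaling. By \eqref{eq:dominate}, $\lb_r,\lb_{w'},\lb_z\in\mathcal K$ and $\lb_w,\lb_{z'}\in-\mathcal K$, whatever their magnitudes. The pairs
\[
(\lb_w,\ \lb_z-\lb_w),\quad(\lb_w,\ \lb_z-\lb_{z'}),\quad(\lb_w-\lb_{w'},\ \lb_z-\lb_{z'}),\quad(\lb_w-\lb_r,\ \lb_z-\lb_w)
\]
are instances of (a), (b), (c), and (d). In each, the first vector lies in $-\mathcal K$ and the second lies in $\mathcal K$. Each cosine is thus at most $-\cos2\alpha=-(1-\eta)$.

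For class means, write $\bar\gamma_w=\E_\nu[\gamma(y)\mid y\in w]$ and measure angles with $M^{-1}$. With $\beta=\nu(y_1)/\nu(w)\in(0,1)$,
\begin{align*}
\bar\gamma_w&=(2-\beta)\xi'+\beta b_1+(1-\beta)b_2,&\bar\gamma_z-\bar\gamma_{z'}&=-\xi'+b_1-b_2,\\
\bar\gamma_w-\bar\gamma_{w'}&=\bar\gamma_w-b_3,&\bar\gamma_z-\bar\gamma_w&=(1-\beta)(\bar\gamma_z-\bar\gamma_{z'}),\\
\bar\gamma_w-\bar\gamma_r&=\tfrac{\nu(w')}{\nu(r)}(\bar\gamma_w-\bar\gamma_{w'}).
\end{align*}
By \eqref{eq:dominate} for $\xi'$, the vectors in the left column are within angle $\alpha$ of $\xi'$. Those in the right column are within angle $\alpha$ of $-\xi'$. The same four cosines are again at most $-(1-\eta)$.
\end{proof}

\section{L\"owner Whitening and Counterfactual Concepts}\label{app:causal}

\Citet{park24} call an inner product causal if it makes causally separable concepts orthogonal. The L\"owner whitening does this for exactly represented concepts that come in counterfactual pairs.

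\begin{proposition}[Counterfactual Contrasts]
Let $w_0,w_1$ be disjoint attributes with steering vectors of leakage $0$. Suppose there is a bijection $\pi:w_0\to w_1$ whose differences $\gamma(\pi y)-\gamma(y)$ are all parallel. Under the L\"owner whitening, $g(\pi y)-g(y)$ is parallel to $\lb_{w_1}-\lb_{w_0}$. It is also orthogonal to $g(y')-g(y'')$ whenever $y',y''$ agree on both $\one_{w_0}$ and $\one_{w_1}$.
\end{proposition}

\begin{proof}
Put $v_i=M_\star^{1/2}u_{w_i}$ and $b=g(\pi y)-g(y)$. We have $v_1^\top b=1$ and $v_0^\top b=-1$, so the parallel vectors $b$ are equal for all $y\in w_0$. The map $R=I-b(v_1-v_0)^\top$ satisfies $R^2=I$. It exchanges $g(y)$ and $g(\pi y)$, and it fixes the unembeddings of tokens outside $w_0\cup w_1$.

Permute an optimal weighting in the same way. The second moment of $g$ changes from $I$ to $RR^\top$, which has the same determinant. The uniqueness in Lemma~\ref{lem:kw} gives $RR^\top=I$. An orthogonal involution is symmetric, so $b$ is parallel to $v_1-v_0$. This proves the last claim, since $(v_1-v_0)^\top g=\one_{w_1}-\one_{w_0}$. Finally, $R^\top v_1=v_0$ gives $\|v_0\|=\|v_1\|$. Hence $\lb_{w_1}-\lb_{w_0}=(v_1-v_0)/\|v_1\|^2$ is parallel to $b$.
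\end{proof}

For example, if $\texttt{male}\Rightarrow\texttt{female}$ meets these hypotheses, its direction is orthogonal to the difference between the unembeddings of ``king'' and ``roi''.

\end{document}
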